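# Optimal Rates for Almost-Minimizers of Empirical Risk over VC Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In classification, many models may fit the training data almost equally well, and the reliability of empirical risk minimization (ERM) depends on how much they disagree. Caponnetto and Rakhlin (2006) proved that almost-minimizers coalesce without any margin or uniqueness condition, but did not identify the optimal rate. This paper determines that rate for the zero-one loss. Given $n$ observations and a class of VC dimension $d$, consider all classifiers within $t$ mistakes of the empirical optimum. We find, up to universal constants, the worst-case probability that two of them disagree on a fraction $D$ of the population. For $t^2d^3\le n$, the typical worst-case disagreement has exact order $(t^2d^2/n)\log\{en/(t^2d^3)\}$. For larger $d$, it is $\min\{1,t\sqrt{d/n}\}$. We also determine the rate for every fixed class: it is $t^2/n$ when the star number is finite, and $(t^2/n)\log(n/t^2)$ for every other VC class. The population risks of the almost-minimizers differ by $t/n$ and $(t/n)\log(n/t^2)$, respectively.

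*Keywords:* Anti-concentration; Empirical risk minimization; Predictive multiplicity; Star number; VC dimension

## 1 Introduction

When a classifier is used for medical screening or credit approval, it matters whether another model with nearly the same training error would treat people differently. Optimizers stop early, ties are broken arbitrarily, and some records are wrong. The deployed model is therefore only one member of a set of almost-minimizers. If the population risk has a well-separated minimizer, this set is small for classical reasons. Under misspecification, however, many distant models can be nearly optimal, and only the sampling noise separates them.

Formally, let $Z_1,\ldots,Z_n$ be i.i.d. from $P$, with empirical measure $P_n$, and let $\mathcal F$ be a class of $\{0,1\}$-valued loss functions. For a tolerance $t\ge1$, the set of almost-minimizers is
$$\mathcal M_t=\Big\{f\in\mathcal F:\ nP_nf\le\min_{g\in\mathcal F}nP_ng+t\Big\}.$$
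Write $\rho(f,g)=P|f-g|$. We study the *diameter* and the *risk spread* of this set,
$$\Delta_t=\sup_{f,g\in\mathcal M_t}\rho(f,g),\qquad \Lambda_t=\sup_{f,g\in\mathcal M_t}|Pf-Pg|.$$
In binary classification, $Z=(X,Y)$ and each $f$ is the error indicator of a classifier. Then $\rho$ is the probability that two classifiers disagree on a new covariate.

For Donsker classes, Caponnetto and Rakhlin (2006) showed that $\Delta_t\to0$ in probability when $t=o(\sqrt n)$. Under an entropy condition and a strong approximation assumption of Komlós–Major–Tusnády type, they obtained a polynomial rate for the diameter, and a rate faster than $n^{-1/2}$ for the risk spread. We ask what the true rates are, and how they depend on the class.

### 1.1 Our contributions

We answer these questions for the zero-one loss, with no assumption on $P$.

1. We determine the worst-case value of $\mathbb P(\Delta_t\ge D)$ over classes of VC dimension $d$. The upper and lower bounds agree up to universal constants in all four parameters $n,d,t,D$, including the logarithmic factor.

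2. We deduce that $\Delta_1=O_{\mathbb P}(\log n/n)$ for every VC class, which is the order in $n$ known for noiseless data. Noise changes the dependence on the dimension from $d$ to $d^2$, with a transition at $d\asymp n^{1/3}$.

3. For each fixed class, we give the optimal distribution-free rates of both $\Delta_t$ and $\Lambda_t$. A logarithm appears exactly when the star number is infinite.

4. We show that the empirical risk obeys a margin condition around its own minimizer, even when the population risk obeys none.

### 1.2 Connections to existing works

The closest work is Caponnetto and Rakhlin (2006), whose argument passes to a Gaussian limit. For finite classes, Kutin and Niyogi (2002) and Rubinstein and Simma (2010) studied how multiple population minimizers affect the stability of ERM. Kur et al. (2023) bounded the diameter of almost-minimizers for least squares over convex classes. Localization arguments (Koltchinskii, 2006; Massart and Nédélec, 2006; Escande, 2023) yield fast rates under a growth condition on the population risk, which we do not impose. For noiseless data, Hanneke (2016) showed that the star number decides whether the error of ERM carries a logarithm. Disagreement among near-optimal classifiers is also known as predictive multiplicity (Marx et al., 2020).

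Near-ties are a question of anti-concentration. Inequalities of Nazarov's type bound the probability of a window by its width, times an expected supremum, divided by a variance; see Belloni et al. (2024) and Chernozhukov et al. (2026) for recent versions. In our setting this expression is $t\sqrt{d/n}/D$, which is informative only for $D\gg n^{-1/2}$. Our bound has this form when $D\ge1/d$. Its main content is the smaller value for $D<1/d$.

Two earlier ideas enter the proof. Perturbing the input in favor of the current winner is the idea of Ta-Shma's (2015) proof of the isolation lemma. Approximating a class by running a noiseless learner on each labeling of an auxiliary sample appears in Hopkins et al. (2022). The learner we use is due to Haussler et al. (1994).

Section 2 treats the worst case over VC classes, and Section 3 treats a fixed class. Section 4 lists remaining questions. All proofs are in the Supplementary Material.

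## 2 Almost-Minimizers over VC Classes

Throughout, $\mathcal F$ has VC dimension at most $d$, where $d\ge1$, unless stated otherwise. In binary classification, the loss class and the classifier class have the same VC dimension. We make the usual measurability assumption that some countable subclass contains a sequence converging pointwise to each member of $\mathcal F$. The letters $c,C$ denote positive universal constants that may change from line to line.

### 2.1 Warm-up: two examples

**Two classifiers.** Suppose that two classifiers differ on a set of mass $D$, on which the labels are fair coins. The difference of their training errors is a random walk with about $nD$ steps. Both lie in $\mathcal M_t$ with probability of order $\min\{1,t/\sqrt{nD}\}$, so a diameter of order $t^2/n$ is unavoidable. Taking $D=1$ shows that $\mathbb E\Delta_t$ can be of order $t/\sqrt n$. Hence no bound on the mean can establish the rates below.

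**A real-valued loss.** Let $Z$ be uniform on $\{-1,1\}^2$, and let $f_\theta(z)=1/2+\theta^\top z/4$ for $\theta$ on the unit circle. The almost-minimizers form the arc $\|\theta-\hat\theta\|^2\le8t/\|\sum_iZ_i\|$. Its squared $L_2(P)$ diameter is typically of order $t/\sqrt n$. For binary losses, $\rho$ is the squared $L_2(P)$ distance, so a faster rate must use the binary structure as well as the entropy of the class.

### 2.2 The worst-case tail of the diameter

Let $\varphi(y)=y\log(e/y)$, and define
$$R(t,D)=\frac tD\sqrt{\frac{d\,\varphi(\min\{1,dD\})}{n}}=\begin{cases}td\sqrt{\dfrac{\log\{e/(dD)\}}{nD}},&D\le1/d,\\[2ex]\dfrac tD\sqrt{\dfrac dn},&D\ge1/d.\end{cases}$$

**Theorem 2.1.** *For every $P$, $n\ge1$, $t\ge1$ and $D>0$, we have $\mathbb P(\Delta_t\ge D)\le C\,R(t,D)$.*

Thus a near-tie anywhere in the class is more likely than in the two-classifier example by a factor of at most $Cd\sqrt{\log(e/D)}$. The next theorem shows that the bound is sharp throughout.

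**Theorem 2.2.** *For every $d\ge1$, $n\ge16d$, $t\ge1$ and $D\in(0,1/2]$, there is a binary classification problem of VC dimension at most $d$ in which $\mathbb P(\Delta_t\ge D)\ge c\min\{1,R(t,D)\}$.*

To prove Theorem 2.1, we give each hypothesis two perturbed samples, one that helps it and one that hurts it. A change of measure shows that, with high probability, the empirical minimizer still wins when hurt, and no other hypothesis wins when helped. The perturbations act only where a hypothesis differs from a smoothed version of itself, which keeps their cost small. The smoothed version is nearly the same for nearby hypotheses, so together the two perturbations reach every point where such hypotheses disagree. This rules out a near-tie.

### 2.3 Consequences

Inverting the tail bound gives the quantiles of the diameter.

**Corollary 2.1.** *Let $\delta\in(0,1)$ and $\eta=\delta^{-1}t\sqrt{d/n}$. With probability at least $1-\delta$,*
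$$\Delta_t\le\begin{cases}Cd\eta^2\log\{e/(d\eta)\},&\eta\le1/d,\\ C\eta,&\eta>1/d.\end{cases}$$
*If $\delta\le c$, $\eta\le1$ and $n\ge16d$, this bound is optimal up to the constant.*

For constant $t$ and small constant $\delta$, the worst-case diameter has order $(d^2/n)\log(en/d^3)$ when $d\le n^{1/3}$, and $\sqrt{d/n}$ otherwise.

The corollary also covers corrupted data. If an adversary inspects the sample and replaces $m$ observations, every empirical minimizer of the altered sample lies in $\mathcal M_{2m}$. For a fixed class, its predictions therefore change on a fraction $O_{\mathbb P}(m^2\log n/n)$ of the population.

The next result holds at all distances simultaneously.

**Corollary 2.2 (Empirical margin).** *With probability at least $1-\delta$, every empirical minimizer $\hat f$ and every $g\in\mathcal F$ with $r=\rho(g,\hat f)>0$ satisfy*
$$P_ng-P_n\hat f+\frac1n\ \ge\ \frac{c\,\delta}{d\log^2(e/r)}\sqrt{\frac rn}.$$

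## 3 Optimal Rates for a Fixed Class

### 3.1 Classes with finite star number

The logarithm in Theorem 2.2 arises when one classifier has many competitors that differ from it on disjoint sets. The following quantity measures this.

**Definition 1 (Hanneke and Yang, 2015).** The *star number* $s$ of $\mathcal F$ is the supremum of all $K$ for which there exist points $z_1,\ldots,z_K$ and $f_0,\ldots,f_K\in\mathcal F$ such that, for $1\le i,j\le K$, $f_i(z_j)\ne f_0(z_j)$ if and only if $i=j$.

The star number is at least the VC dimension. It is the same for a class of binary classifiers and for its loss class.

**Theorem 3.1.** *If $s<\infty$, there is a constant $C_s$ depending only on $s$ such that $\mathbb P(\Delta_t\ge D)\le C_s\,t/\sqrt{nD}$ for all $P$, $n\ge1$, $t\ge1$ and $D>0$.*

In the worst case, such a class therefore behaves like the two-classifier example.

### 3.2 Comparisons among classes

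**Theorem 3.2.** *Fix a class of at least three binary classifiers, and let $1\le t=t_n=o(\sqrt n)$. Let $a_n,b_n$ be as in Table 1. Then $\Delta_t=O_{\mathbb P}(a_n)$ and $\Lambda_t=O_{\mathbb P}(b_n)$, uniformly over $P$. Conversely, for all large $n$ there is a distribution under which $\mathbb P(\Delta_t\ge ca_n,\ \Lambda_t\ge cb_n)\ge c$.*

**Table 1.** Optimal distribution-free rates for almost-minimizers.

| Class | Example | Diameter $a_n$ | Risk spread $b_n$ |
|---|---|---|---|
| Finite star number | Thresholds | $t^2/n$ | $t/n$ |
| Infinite star number, finite VC dimension | Intervals, halfplanes | $(t^2/n)\log(n/t^2)$ | $(t/n)\log(n/t^2)$ |
| Infinite VC dimension | Finite subsets of $\mathbb N$ | $1$ | $1$ |

For a VC class, the population risks of the almost-minimizers thus agree to within the optimization tolerance $t/n$, up to at most one logarithm. This holds even when each of them has excess risk of order $n^{-1/2}$.

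## 4 Discussion and Future Work

We have determined how fast the almost-minimizers of the empirical zero-one risk coalesce, both over all classes of a given dimension and for each fixed class. Two questions remain.

(1) *The risk spread in high dimensions.* Theorem 3.2 is sharp in $n$ and $t$, but does not identify the dependence of $\Lambda_t$ on $d$.

(2) *Rates for a fixed distribution.* Our lower bounds let $P$ depend on $n$. It would be useful to know which rates can occur when both the class and the distribution are fixed.

# Supplementary Material

## A Notation and standard results

Since $nP_nf$ is an integer, $\mathcal M_t=\mathcal M_{\lfloor t\rfloor}$. It therefore suffices to prove each result for integer $t$.

For the upper bounds we may take $\mathcal F$ finite. Indeed, passing to the countable subclass changes neither $\Delta_t$ nor $\Lambda_t$, by dominated convergence. Along finite classes increasing to that subclass, the minimum training error is eventually attained, and the diameters and spreads then increase to $\Delta_t$ and $\Lambda_t$. Fatou's lemma transfers the tail bounds. For finite $\mathcal F$ we may also take the sample space finite, by identifying points on which every function takes the same value.

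Write $\mathbb G=n(P_n-P)$ and $\bar{\mathcal F}=\mathcal F\cup\{0,1\}$. Let
$$\mathcal B=\{f(1-g):f,g\in\bar{\mathcal F}\},\qquad\mathcal B(y)=\{B\in\mathcal B:PB\le y\}.$$
Set $\Gamma(y)=\sqrt{nd\,\varphi(y)}+d\log(e/y)$ for $y\le1$, and $\Gamma(y)=\Gamma(1)$ for $y>1$. Then $\Gamma(y')\le\sqrt{y'/y}\,\Gamma(y)$ for $y'\ge y$. We use five known results.

**(F1)** (Haussler, 1995.) For any probability measure $Q$ and $u\in(0,1]$, a $u$-separated subset of $\mathcal F$ in $L_1(Q)$ has at most $(C/u)^d$ elements.

**(F2)** For any $y>0$ and any set $T$,
$$\mathbb E\sup_{B\in\mathcal B(y)}|\mathbb GB|\le C\Gamma(y),\qquad\mathbb E\sup_{B\in\mathcal B}|\mathbb G(B1_T)|\le C\sqrt{ndP(T)}.$$
The first bound is Proposition 2.1 of Giné and Guillou (2001), combined with (F1). The second follows from symmetrization and Dudley's bound $C\sqrt{dN}$ for the $N$ observations in $T$.

**(F3)** (Bousquet, 2002.) Let $V=\sup_g|\mathbb Gg|$ over countably many $[0,1]$-valued functions of variance at most $v$. For $0\le\lambda\le1$,
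$$\log\mathbb Ee^{\lambda V}\le\lambda\mathbb EV+(e^\lambda-1-\lambda)(nv+2\mathbb EV)\le3\lambda\mathbb EV+\lambda^2nv.$$

**(F4)** (Haussler et al., 1994.) There is a rule that, for any $h\in\mathcal F$, maps $r$ i.i.d. points labeled by $h$ to a binary function whose expected $\rho$-distance from $h$ is at most $d/(r+1)$.

**(F5)** (Hanneke and Yang, 2015, Theorem 10.) For $h\in\mathcal F$, let $\mathrm{DIS}(h,y)$ be the set of points at which some $g\in\mathcal F$ with $\rho(g,h)\le y$ differs from $h$. Then $P\{\mathrm{DIS}(h,y)\}\le sy$.

## B Proofs of the upper bounds

### B.1 Main lemmas

Fix $D\in(0,1]$ and put $\kappa=\min\{1,dD\}$, so that $D\le\kappa\le dD$. The first lemma constructs the smoothed hypotheses.

**Lemma B.1.** *For each $h\in\mathcal F$ there is a random element $\Pi_h$ of $\bar{\mathcal F}$ with $\rho(h,\Pi_h)\le256\kappa$, such that the deterministic functions*
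$$\pi_h=\mathbb E\Pi_h,\qquad u_h=h(1-\pi_h),\qquad v_h=(1-h)\pi_h$$
*have the following properties.*

*(a) $Pu_h\le256P(1-h)$ and $Pv_h\le256Ph$.*

*(b) If $\rho(f,g)\le2D$ and $|Pf-Pg|\le1/2$, then $\|\pi_f-\pi_g\|_\infty\le1/2$.*

Choose distinct numbers $b(h)\in[0,1)$, and define the score $L(h)=nP_nh+b(h)$. We say that $h$ *wins* on a sample if it has the smallest score there. The winner $\hat f$ on the original sample is unique and is an empirical minimizer. With $m_h=\min\{Ph,1-Ph\}$, let
$$\omega(h)=\max_{g\in\mathcal F:\,\rho(g,h)\le256\kappa}\max\big\{|\mathbb G[h(1-g)]|,\,|\mathbb G[g(1-h)]|\big\},$$
$$\bar\omega=\max_{h\in\mathcal F}\ \min\{1,\kappa/m_h\}\,|\mathbb Gh|.$$
Splitting according to the size of $m_h$ gives
$$\bar\omega\le\sum_{j\ge0}2^{1-j}\max_{h:\,m_h\le2^j\kappa}|\mathbb Gh|,\tag{B.1}$$
where an empty maximum is zero. Each function $\min\{1,\kappa/m_h\}h$ has variance at most $\kappa$.

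**Lemma B.2.** *If $\varepsilon:=256t/(nD)\le1/1024$, then*
$$\mathbb P(D\le\Delta_t\le2D)\le C\Big\{\mathbb Ee^{1024\varepsilon\omega(\hat f)}+\mathbb Ee^{1024\varepsilon\bar\omega}-2+\varepsilon^2n\kappa\Big\}.$$

### B.2 Proof of Theorem 2.1

Write $R=R(t,D)$. We may assume that $D\le1$ and that $R$ is below a small universal constant. Since $\kappa\ge D$ and $t\ge1$,
$$\varepsilon\Gamma(\kappa)=256\Big\{R+\frac{td\log(e/\kappa)}{nD}\Big\}\le256(R+R^2)\le512R.$$
As $\Gamma(\kappa)\ge\max\{1,\sqrt{n\kappa}\}$, we get $\varepsilon\le1/1024$ and $\varepsilon^2n\kappa\le CR$.

Let $V=\sup_{B\in\mathcal B(256\kappa)}|\mathbb GB|$, so that $\omega(\hat f)\le V$. By (F2) and (B.1), both $\mathbb EV$ and $\mathbb E\bar\omega$ are at most $C\Gamma(\kappa)$. Both suprema involve functions of variance at most $256\kappa$. By (F3), each exponential moment in Lemma B.2 is at most $1+CR$. Hence
$$\mathbb P(D\le\Delta_t\le2D)\le CR(t,D).$$
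The function $\sqrt D\,R(t,D)$ is nonincreasing in $D$. Summing the last bound over $D,2D,4D,\ldots$ completes the proof. ∎

### B.3 Proofs of Corollaries 2.1 and 2.2

Let $y=\min\{1,d\eta\}$ and $D_0=\eta\varphi(y)$. If $y=1$, then $R(t,D_0)=\delta$. Otherwise $dD_0=y^2\log(e/y)\in[y^2,y]$, which gives $\delta\le R(t,D_0)\le\sqrt2\delta$. Since $\sqrt D\,R(t,D)$ is nonincreasing, Theorem 2.1 at a large multiple of $D_0$ proves the bound in Corollary 2.1. Theorem 2.2 at a small multiple proves its optimality.

For Corollary 2.2, note that
$$R(t,D)\le td\sqrt{\log(e/D)/(nD)}\qquad(D\le1).\tag{B.2}$$
For $j\ge1$, put $D_j=2^{-j}$ and $t_j=\lfloor c_0\delta\sqrt{nD_j}/(dj^2)\rfloor$. If $t_j\ge1$, then $\mathbb P(\Delta_{t_j}\ge D_j)\le Cc_0\delta j^{-3/2}$. For small $c_0$ these probabilities sum to at most $\delta$. Outside these events, $\rho(g,\hat f)\in(D_j,2D_j]$ implies $nP_n(g-\hat f)\ge t_j$, an inequality that is trivial when $t_j=0$. Adding one to both sides gives the claim. ∎

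### B.4 Proof of Theorem 3.1

Here we take $d\le\max\{1,s\}$, and constants may depend on $s$. Fix $n$, $P$ and the finite class $\mathcal F$. Define
$$A=\max\Big\{e,\ \sup_{t\ge1,\,D>0}\frac{\sqrt{nD}}t\,\mathbb P(\Delta_t\ge D)\Big\}\le\max\{e,\sqrt n\}.$$
We show that $A\le C\log A$, which implies $A\le C$. Fix $D\le1$ with $nD\ge1$, and put $\sigma=\sqrt{n\kappa}\ge1$.

**Step 1: noise near a fixed hypothesis.** Let $\mathcal N$ be a maximal $\kappa$-separated subset of $\mathcal F$. For $g\in\mathcal N$, put
$$T_g=\mathrm{DIS}(g,257\kappa),\qquad\tau_g=\sup_{B\in\mathcal B}|\mathbb G(B1_{T_g})|.$$
By (F5), (F2) and (F3), $\mathbb Ee^{\tau_g/\sigma}\le C$. Thus $\mathbb P(\tau_g>\lambda\sigma)\le Ce^{-\lambda}$. Choose $\hat g\in\mathcal N$ within distance $\kappa$ of $\hat f$. Then $\omega(\hat f)\le\tau_{\hat g}$.

**Step 2: noise near the winner.** Fix $g\in\mathcal N$. Let $N,N'$ be independent $\mathrm{Bin}(n,P(T_g))$ variables. Build one sample from $N$ draws from $P(\cdot\mid T_g)$ and the first $n-N$ terms of an i.i.d. sequence from $P(\cdot\mid T_g^c)$. Build a second from $N'$ fresh draws from $P(\cdot\mid T_g)$ and the first $n-N'$ terms of the same sequence. Primes refer to the second sample.

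Up to ordering, both samples have law $P^n$. Moreover, $\tau_g$ is independent of the second sample, and $\tau'_g$ is independent of the first. Since $\mathcal B$ contains $\mathcal F$ and the constant $1$,
$$\max_h|nP_nh-nP_n'h|\le\tau_g+\tau_g'+|N-N'|\le2(\tau_g+\tau_g').\tag{B.3}$$

Let $\lambda\ge1$ be an integer large enough that $\mathbb P(\tau_g'\le\lambda\sigma)\ge1/2$, and let $y=\kappa e^{\lambda/(2d)}$. Consider
$$E_g=\{\hat g=g,\ \ \lambda\sigma<\tau_g\le(\lambda+1)\sigma,\ \ \Delta_{12\lambda\sigma}<y\}.$$
On $E_g\cap\{\tau_g'\le\lambda\sigma\}$, the right side of (B.3) is at most $6\lambda\sigma$. Therefore $\hat f'\in\mathcal M_{12\lambda\sigma}$ and $\rho(g,\hat f')\le2y$. The two independence relations give
$$\tfrac12\mathbb P(E_g)\le\mathbb P(\tau_g>\lambda\sigma)\,\mathbb P\{\rho(g,\hat f)\le2y\}.$$

By (F5), the functions within distance $2y$ of a given member of $\mathcal F$ agree outside a set of mass at most $2sy$. Applying (F1) to the conditional measure on that set shows that at most $C(y/\kappa)^d$ of them lie in $\mathcal N$. Summing over $g$ and using the definition of $A$,
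$$\mathbb P\{\lambda\sigma<\tau_{\hat g}\le(\lambda+1)\sigma\}\le Ce^{-\lambda}(y/\kappa)^d+12A\lambda\sqrt{\kappa/y}\le CA\lambda e^{-\lambda/(4d)}.$$
Summing over $\lambda$ and enlarging $C$, we obtain
$$\mathbb P\{\omega(\hat f)>\lambda\sigma\}\le CAe^{-\lambda/(8d)}\qquad\text{for all }\lambda\ge0.\tag{B.4}$$

**Step 3: closing the recursion.** Let $\zeta=t\log A/\sqrt{nD}$, and suppose that $\zeta$ is below a small constant. Put $a=1024\varepsilon\sigma$. Then $a\le C\zeta/\log A$, so $\varepsilon\le1/1024$ and $\varepsilon^2n\kappa\le C\zeta$.

By (B.4), $\omega(\hat f)/\sigma$ is stochastically dominated by $8d\{\log(CA)+\xi\}$, where $\xi$ is standard exponential. Hence
$$\mathbb Ee^{1024\varepsilon\omega(\hat f)}\le\frac{(CA)^{8da}}{1-8da}\le1+C\zeta.$$

Next, if $Ph_0\le y$ for some $h_0\in\mathcal F$, then every $h\in\mathcal F$ with $Ph\le y$ is supported on $\{h_0=1\}\cup\mathrm{DIS}(h_0,2y)$. This set has mass at most $(1+2s)y$. The same argument applies to the functions $1-h$. The second part of (F2) and (B.1) now give $\mathbb E\bar\omega\le C\sigma$. By (F3), $\mathbb Ee^{1024\varepsilon\bar\omega}\le1+C\zeta$.

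Lemma B.2 yields $\mathbb P(D\le\Delta_t\le2D)\le C\zeta$. This bound is trivial when $\zeta$ is not small, which includes the case $nD<1$. Summing over dyadic multiples of $D$ gives $A\le C\log A$. ∎

### B.5 Proofs of main lemmas

**Proof of Lemma B.1.** If $\kappa>1/256$, let $\Pi_h$ be the constant $1$ with probability $Ph$, and the constant $0$ otherwise. Then $\pi_h\equiv Ph$, and all claims are immediate.

Suppose that $\kappa=dD\le1/256$. Draw an auxiliary sample of size $r=\lfloor1/(16D)\rfloor$ from $P$. Label it by $h$ and apply the rule in (F4). Let $p_h$ be a $\rho$-nearest member of $\mathcal F$ to the output, with ties broken in a fixed order. Then $p_h$ depends on $h$ only through these labels, and
$$\mathbb E\rho(h,p_h)\le2d/(r+1)\le32\kappa.$$
Independently draw $\theta$ uniformly from $[\kappa,65\kappa]\subset(0,1/2)$. Using the same auxiliary sample and the same $\theta$ for all $h$, set
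$$\Pi_h=\begin{cases}0,&Ph\le\theta,\\1,&P(1-h)\le\theta,\\p_h,&m_h>\theta\text{ and }\rho(h,p_h)\le256\kappa,\\h,&\text{otherwise.}\end{cases}$$
Then $\rho(h,\Pi_h)\le256\kappa$.

If $P(1-h)\le\kappa$, we have $\Pi_h=1$ and $u_h=0$. Otherwise $Pu_h\le256\kappa\le256P(1-h)$. The argument for $v_h$ is symmetric, which proves (a).

Now let $\rho(f,g)\le2D$. The event $\Pi_f\ne\Pi_g$ requires one of the following.

- The value $\theta$ lies between $Pf$ and $Pg$, or between $1-Pf$ and $1-Pg$. This has probability at most $4D/(64\kappa)\le1/16$.
- The auxiliary sample meets $\{f\ne g\}$. This has probability at most $2Dr\le1/8$.
- One of $\rho(f,p_f)$ and $\rho(g,p_g)$ exceeds $256\kappa$. By Markov's inequality, this has probability at most $1/4$.

Thus $\|\pi_f-\pi_g\|_\infty\le\mathbb P(\Pi_f\ne\Pi_g)\le1/2$, which proves (b). ∎

**Proof of Lemma B.2.** Write $\Omega=\omega(\hat f)+\bar\omega$. Let $U_1,\ldots,U_n$ be independent uniform variables on $[0,1]$, independent of the data. The same $U_i$ are used for all hypotheses.

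**Step 1: helping and hurting a hypothesis.** The sample $\mathcal D^{h+}$ replaces $Z_i$ by a fresh draw from $P(\cdot\mid h=0)$ whenever $U_i<\varepsilon u_h(Z_i)$. The sample $\mathcal D^{h-}$ replaces $Z_i$ by a fresh draw from $P(\cdot\mid h=1)$ whenever $U_i<\varepsilon v_h(Z_i)$. By Lemma B.1(a), almost surely no replacement is needed when the conditioning event is null.

Let $L^{h\pm}$ be the scores on these samples. Since $u_h$ is supported on $\{h=1\}$ and $v_h$ on $\{h=0\}$, every $g\in\mathcal F$ satisfies
$$L^{h+}(g)-L^{h+}(h)\ge L(g)-L(h)+\#\{i:U_i<\varepsilon u_h(Z_i),\ g(Z_i)=0\},\tag{B.5}$$
$$L^{h-}(g)-L^{h-}(h)\le L(g)-L(h)-\#\{i:U_i<\varepsilon v_h(Z_i),\ g(Z_i)=1\}.\tag{B.6}$$

Let $N^\pm$ be the number of $h\in\mathcal F$ that win on $\mathcal D^{h\pm}$. By (B.5), $\hat f$ is always counted in $N^+$. By (B.6), only $\hat f$ can be counted in $N^-$. Hence the event $\mathcal E=\{N^+=N^-=1\}$ satisfies
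$$\mathbb P(\mathcal E^c)\le\mathbb EN^+-\mathbb EN^-.$$

**Step 2: change of measure.** The sample $\mathcal D^{h\pm}$ is i.i.d. with density $1+\varepsilon w_h^\pm$ relative to $P$, where
$$w_h^+=\frac{Pu_h}{P(1-h)}(1-h)-u_h,\qquad w_h^-=\frac{Pv_h}{Ph}\,h-v_h,$$
and $0/0=0$. Every sample has exactly one winner, so
$$\mathbb EN^\pm=\sum_h\mathbb E\Big[1\{\hat f=h\}\prod_{i}\{1+\varepsilon w_h^\pm(Z_i)\}\Big]=\mathbb E\prod_i\{1+\varepsilon w_{\hat f}^\pm(Z_i)\}.$$

Each $w=w_h^\pm$ satisfies $Pw=0$, $|w|\le256$ and $P|w|\le512\kappa$. Its two terms have disjoint supports. The ratio in the first term is at most $256\min\{1,\kappa/m_h\}$, so $\mathbb G$ of that term is at most $256\bar\omega$ in absolute value.

The functions $u_h$ and $v_h$ are averages of $h(1-\Pi_h)$ and $(1-h)\Pi_h$. The values $\Pi_h\in\mathcal F$ are controlled by $\omega(h)$. A constant value of $\Pi_h$ can occur only if $m_h\le256\kappa$, and then $|\mathbb Gh|\le256\bar\omega$. Thus $|\mathbb Gu_h|$ and $|\mathbb Gv_h|$ are at most $\omega(h)+256\bar\omega$. For $w=w_{\hat f}^\pm$, it follows that
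$$\Big|\sum_iw(Z_i)\Big|\le512\Omega,\qquad\sum_iw(Z_i)^2\le256\sum_i|w(Z_i)|\le C(\Omega+n\kappa).$$

We have $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$, and $e^x\ge1+x$ for all $x$. These give $\mathbb EN^+\le\mathbb Ee^{512\varepsilon\Omega}$ and $\mathbb EN^-\ge1-C\varepsilon\mathbb E\Omega-C\varepsilon^2n\kappa$. Therefore
$$\mathbb P(\mathcal E^c)\le C\{\mathbb Ee^{512\varepsilon\Omega}-1+\varepsilon^2n\kappa\}.\tag{B.7}$$

**Step 3: a near-tie makes $\mathcal E$ fail.** Condition on a sample in the event
$$\mathcal A=\{D\le\Delta_t\le2D,\ \ \omega(\hat f)\le nD/8\},$$
and write $f=\hat f$. Every $h\in\mathcal M_t$ has $\rho(h,f)\le2D$ and $|Ph-Pf|\le t/n+D/4\le1/2$. By Lemma B.1(b),
$$\|\pi_h-\pi_f\|_\infty\le1/2\qquad\text{for all }h\in\mathcal M_t.\tag{B.8}$$

Choose $g\in\mathcal M_t$ with $\rho(f,g)\ge D/2$, as a function of the sample only. Then $P_n|f-g|\ge D/4$. Since $P_ng\ge P_nf$, the set
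$$I=\{i:g(Z_i)=1,\ f(Z_i)=0\}$$
has at least $nD/8$ elements. Also, $L(g)-L(f)<t+1$.

Suppose that $\mathcal E$ occurs. Then $f$ wins on $\mathcal D^{f-}$, so (B.6) gives
$$\#\{i\in I:U_i<\varepsilon\pi_f(Z_i)\}\le t.\tag{B.9}$$

Next, start from $g_0=g$. As long as $g_j\ne f$, the hypothesis $g_j$ does not win on $\mathcal D^{g_j+}$. Let $g_{j+1}$ be the winner there. By (B.5),
$$L(g_j)-L(g_{j+1})>\#\{i:U_i<\varepsilon u_{g_j}(Z_i),\ g_{j+1}(Z_i)=0\}.\tag{B.10}$$
The scores strictly decrease, so this path stays in $\mathcal M_t$ and ends at $f$.

For each $i\in I$, some step has $g_j(Z_i)=1$ and $g_{j+1}(Z_i)=0$. At that step, (B.8) gives
$$u_{g_j}(Z_i)=1-\pi_{g_j}(Z_i)\ge1/2-\pi_f(Z_i).$$
Summing (B.10) along the path, we obtain
$$\#\{i\in I:U_i<\varepsilon(1/2-\pi_f(Z_i))\}\le t.\tag{B.11}$$

One of $\pi_f(Z_i)$ and $1/2-\pi_f(Z_i)$ is at least $1/4$. Hence (B.9) and (B.11) show that $\#\{i\in I:U_i<\varepsilon/4\}\le2t$ on $\mathcal E$. Given the sample, this count is binomial with mean at least $\varepsilon nD/32=8t$. By Chebyshev's inequality, it is at most $2t$ with probability at most $2/9$. Thus $\mathbb P(\mathcal A)\le2\mathbb P(\mathcal E^c)$.

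Finally, Markov's inequality gives $\mathbb P\{\omega(\hat f)>nD/8\}\le\varepsilon\mathbb E\Omega$. The lemma follows from (B.7) and $2e^{512\varepsilon\Omega}\le e^{1024\varepsilon\omega(\hat f)}+e^{1024\varepsilon\bar\omega}$. ∎

## C Proofs of optimality

### C.1 Main lemmas

**Lemma C.1.** *Let $k\ge1$ and $K\ge4k$ be integers, and put $N=n/K$ and $\ell=\log(K/k)$. Suppose there are points $x_1,\ldots,x_K$ and a labeling $h_0$ such that, for each $J\subseteq[K]$ with $|J|\le k$, some classifier $h_J$ in the class differs from $h_0$ on these points exactly at the indices in $J$. Assume that*
$$\chi:=tk\sqrt{\ell/N}\le1/10.$$
*Then there is a distribution under which, with probability at least $\chi/46$,*
$$\Delta_t\ge1/K\qquad\text{and}\qquad\Lambda_t\ge\sqrt{\ell/(2nK)}.$$

**Lemma C.2.** *For positive integers $r,k$ with $n\ge16rk$, there is a classification problem with $2^{rk}$ classifiers in which*
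$$\mathbb P\{\Delta_t\ge1/(2r)\}\ge c\min\{1,\ rt\sqrt{rk/n}\}.$$

### C.2 Proof of Theorem 2.2

Suppose first that $D\ge1/(8d)$. Take $r=\min\{d,\lfloor1/(2D)\rfloor\}$ and $k=\lfloor d/r\rfloor$. Then $1/(8D)\le r\le1/(2D)$ and $d/2\le rk\le d$. The class in Lemma C.2 has VC dimension at most $d$, and $R(t,D)\le(t/D)\sqrt{d/n}$. The claim follows.

Now suppose that $D<1/(8d)$. For real $K\ge8d$, let $\chi(K)=td\sqrt{K\log(K/d)/n}$. This function is increasing and satisfies
$$\chi(K)\le R(t,1/K)\le2\chi(K),\qquad\chi(K+1)\le2\chi(K).$$
If $\chi(8d)>1/10$, the first case applied at $1/(8d)$ already gives a constant probability.

Otherwise, let $K$ be the largest integer in $[8d,1/D]$ with $\chi(K)\le1/10$. By maximality, $\chi(K)\ge c\min\{1,R(t,D)\}$. Apply Lemma C.1 with $k=d$ to the class of subsets of $[K]$ of size at most $d$, which has VC dimension $d$. ∎

### C.3 Proof of Theorem 3.2

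**Finite star number.** Let $D=Mt^2/n$ for a large constant $M$. Theorem 3.1 gives $\mathbb P(\Delta_t\ge D)\le C_s/\sqrt M$. On $\{\Delta_t<D\}$ we have $n\Lambda_t\le t+4\omega(\hat f)$. By (B.4) with $A\le C_s$, this is $O_{\mathbb P}(t)$, uniformly over $P$ and over finite subclasses.

For the lower bound, among three classifiers there are two, $h_0$ and $h_1$, that agree at some point $x_0$ and disagree at some point $x_1$. Give $x_1$ mass $D=t^2/(16n)$, and let its label be $h_0(x_1)$ with probability $(1+1/t)/2$. Put the remaining mass at $x_0$, with label $h_0(x_0)$. One of $h_0,h_1$ is then an empirical minimizer. The difference of their training errors has mean $t/16$ and variance at most $t^2/16$, so both lie in $\mathcal M_t$ with probability at least $7/8$. Their distance is $D$, and their risks differ by $D/t$.

**Infinite star number and finite VC dimension.** Let $\ell_n=\log(n/t^2)\to\infty$ and $D=Mt^2\ell_n/n$. For large $n$, Theorem 2.1 and (B.2) give $\mathbb P(\Delta_t\ge D)\le Cd/\sqrt M$. On $\{\Delta_t<D\}$,
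$$n\Lambda_t\le t+2\sup_{B\in\mathcal B(D)}|\mathbb GB|,$$
and the right side has mean $O(t\ell_n)$ by (F2).

For the lower bound, apply Lemma C.1 with $k=1$ and $K=\lfloor n/(100t^2\ell_n)\rfloor$. Here $\log K\le\ell_n$ and $\log K/\ell_n\to1$, so $\chi\le1/10$ and $\chi\to1/10$. The lemma gives both claimed orders.

**Infinite VC dimension.** The upper bounds are trivial. For the lower bound, take $X$ uniform on a shattered set of size $2n$, and $Y=0$. One empirical minimizer predicts $0$ on the whole set, and another predicts $1$ at every unobserved point. Hence $\Delta_t,\Lambda_t\ge1/2$. ∎

### C.4 Proofs of main lemmas

**Proof of Lemma C.1.** The assumption implies $N\ge100\ell$. Let $X$ be uniform on the $K$ points, and let $Y=h_0(X)$ with probability $(1+\beta)/2$. Let $N_j$ count the observations at $x_j$, and let $W_j$ be the number of these that agree with $h_0$ minus the number that disagree. Flipping $h_0$ on a set $J$ changes the training error by $\sum_{j\in J}W_j$.

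Put $V_j=W_j+\xi_j$, where the $\xi_j$ are independent and uniform on $(-1,1)$. Given the counts, the $V_j$ are independent.

**Step 1: choice of $\beta$.** Let $q(m)=\mathbb P(V_j<0\mid N_j=m)$. This is the Bayes error for distinguishing the biases $\pm\beta$ from $m$ coin tosses, so it is nonincreasing in $m$. The Bhattacharyya and Hoeffding bounds give
$$\tfrac14(1-\beta^2)^m\le q(m)\le e^{-m\beta^2/2}.$$
By Jensen's inequality and the binomial moment generating function,
$$\tfrac14(1-\beta^2)^N\le\mathbb Eq(N_j)\le e^{-N\beta^2/3}.$$
At $\beta=0$ the mean equals $1/2$. By continuity, we can choose $\beta\le\sqrt{6\ell/N}$ with $\mathbb Eq(N_j)=k/(4K)$. The left inequality then gives $\beta\ge\sqrt{\ell/(2N)}$. In particular, $t\le\beta N/2$ and $a:=t\beta/2\le1/k$.

**Step 2: a near-tie at one point.** Condition on $N_j=m\ge N/2$, and let $p(w)=\mathbb P(W_j=w)$. On the support,
$$\frac{p(w+2)}{p(w)}=\frac{m-w}{m+w+2}\cdot\frac{1+\beta}{1-\beta}.$$
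This ratio is at least $(1+\beta)/(1-\beta)$ for $w\le-1$, and at least $1$ for $w+1\le\beta m$.

Let $w_0\in\{-1,0\}$ have the parity of $m$. Summing a geometric series gives $q(m)\le p(w_0)/\beta$. Since $t\le\beta m$, the density of $V_j$ is at least $p(w_0)/2$ almost everywhere on $(0,t)$. Therefore
$$\mathbb P(0\le V_j\le t\mid N_j=m)\ge a\,q(m).$$
We can thus choose an event $E_j\subseteq\{0\le V_j\le t\}$, determined by $(N_j,V_j)$, whose conditional probability is exactly $a\,q(N_j)1\{N_j\ge N/2\}$.

**Step 3: combining the points.** Let $A_j$ be the event that $E_j$ occurs, no other $E_i$ occurs, and fewer than $k$ of the other $V_i$ are negative. These events are disjoint. Conditional independence, Markov's inequality and $a\le1/k$ give
$$\mathbb P(A_j\mid N_1,\ldots,N_K)\ge a\,q(N_j)1\{N_j\ge N/2\}\Big\{1-\frac2k\sum_{i\ne j}q(N_i)\Big\}.$$

The conditional law of $N_i$ is stochastically decreasing in $N_j$, and $q$ is monotone. Hence $\mathbb E[q(N_i)q(N_j)]\le\{k/(4K)\}^2$. Also, $K\,\mathbb P(N_j<N/2)\le Ke^{-N/8}\le k/16$. Summing over $j$,
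$$\mathbb P\Big(\bigcup_jA_j\Big)\ge a\Big(\frac k4-\frac k{16}-\frac k8\Big)=\frac{tk\beta}{32}\ge\frac\chi{46}.$$

On $A_j$, the set $J=\{i:V_i<0\}$ has at most $k-1$ elements and does not contain $j$. We have $W_i\le0$ on $J$ and $W_i\ge0$ off $J$, so $h_J$ minimizes the training error over all labelings. Since $W_j\le t$, the classifier $h_{J\cup\{j\}}$ is also an almost-minimizer. The two are at distance $1/K$, and their risks differ by $\beta/K\ge\sqrt{\ell/(2nK)}$. ∎

**Proof of Lemma C.2.** Let $K=2^k$. Take $X=(j,\xi)$ uniform on $[r]\times\{0,1\}^K$, and $Y=0$. The classifier indexed by $(a_1,\ldots,a_r)\in[K]^r$ predicts $\xi_{a_j}$. Changing one index moves a classifier by distance $1/(2r)$.

Condition on the number of observations in each block $j$. The blocks are then independent, and a block with $m$ observations has $K$ independent $\mathrm{Bin}(m,1/2)$ error counts. It suffices that in some block the two smallest counts differ by at most $t$.

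Fix a block with $m\ge k$. The standard binomial tail estimate states that
$$\mathbb P\{\mathrm{Bin}(m,1/2)\le m/2-z\}\ge ce^{-Cz^2/m}\qquad(0\le z\le m/4).$$
For $z=c_0\sqrt{mk}$ with $c_0$ small, this probability is at least $c/K$. Hence the event $E$ that at least two counts are at most $m/2-z$ has probability at least $c$.

Let $E'\subseteq E$ be the event that, in addition, the two smallest counts differ by more than $t$. Adding $t$ to the smallest count maps $E'$ injectively into $E$. For $1\le i\le m/2-z$, the ratio of the binomial probabilities at $i-1$ and $i$ is $i/(m-i+1)\le1-2z/m$. Thus $\mathbb P(E')\le e^{-2zt/m}\mathbb P(E)$, and the block has a near-tie with probability at least
$$(1-e^{-2zt/m})\,\mathbb P(E)\ge c\min\{1,t\sqrt{k/m}\}.$$

Put $N=n/r\ge16k$. By Chebyshev's inequality, each block has between $N/2$ and $2N$ observations with probability at least $3/4$. By Markov's inequality, at least $r/2$ blocks do so with probability at least $1/2$. Conditional independence of these blocks gives a near-tie with probability at least $c\min\{1,rt\sqrt{k/N}\}$, as claimed. ∎
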